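\documentclass{article}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}

\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newcommand{\Sigmatilde}{\tilde{\Sigma}}
\newcommand{\Sigmahat}{\hat{\Sigma}}
\newcommand{\E}{{\rm E}}

\title{A Short Proof of the HMLasso Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sparse regression with missing values requires a positive semidefinite estimate of the covariance matrix. HMLasso obtains one by a weighted projection, and the main theorem of Takada, Fujisawa, and Nishikawa bounds its error. Their proof splits each element of the error into three sums and relies on concentration theory for sub-Gaussian and sub-exponential variables. In this paper, we give a short proof that needs neither the splitting nor that theory. We observe that the indicator of a jointly observed pair has variance at most $\exp(-1/(16\tau^2))$, where $\tau^2$ is the sub-Gaussian parameter of the observation pattern. The theorem then follows from the exponential series and the inequalities of Markov and Jensen. The same argument gives explicit constants, widens the range of deviations, and removes the factor $p^2$ from the failure probability.
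\end{abstract}

\section{Introduction}

Missing values are common in the high-dimensional data to which the Lasso~\cite{Tibshirani:1996} is applied. Since the Lasso uses the data only through second moments, one can estimate those moments from the observed entries and avoid imputation. However, the natural unbiased covariance estimate need not be positive semidefinite (PSD).

Several methods address this difficulty. Loh and Wainwright~\cite{Loh:2012} analyzed the resulting nonconvex problem. CoCoLasso~\cite{Datta:2017} restores convexity by projecting the estimate onto the PSD cone in the max norm. HMLasso~\cite{Takada:2019} projects in a weighted Frobenius norm, so that rarely observed pairs have less influence. Its main theorem~\cite[Theorem~3]{Takada:2019} is a non-asymptotic error bound for this projection. Although the observation indicators take only the values $0$ and $1$, the proof of that bound uses tools designed for unbounded variables.

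In this paper, we use the binary structure to replace those tools by a two-line variance estimate. We obtain the following:
\begin{itemize}
  \item A complete proof of the HMLasso error bound under its original assumption, with no appeal to an outside concentration theorem. The elementwise bound~\cite[Theorem~2]{Takada:2019} is proved along the way.
  \item A stronger conclusion from the same proof. The factor $p^2$ disappears, the variance factor loses its term involving the marginal observed rates, and the range of deviations becomes wider.
\end{itemize}

Section~\ref{sec:methods} states the theorem, reviews earlier arguments, and explains ours. Section~\ref{sec:theory} contains the whole proof.

\subsection*{Notations}
We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $e_1,\dots,e_p$ for the standard basis of $\mathbb{R}^p$. The symbols $\odot$ and $\oslash$ stand for elementwise multiplication and division. The relation $A\succeq0$ means that $A$ is symmetric and PSD.

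\section{Methods}
\label{sec:methods}

\subsection{Problem Formulation}

Fix a design matrix $X\in\mathbb{R}^{n\times p}$, and put $S=\frac1nX^\top X$ and $X_{\max}=\max_{i,j}|X_{ij}|$. We observe $Z=M\odot X$, where the random matrix $M\in\{0,1\}^{n\times p}$ has i.i.d.\ rows with sub-Gaussian parameter $\tau^2$ (Assumption~\ref{ass} below). Entries in the same row may be dependent. Write $\mu_j=\E[M_{ij}]$, $\pi_{jk}=\E[M_{ij}M_{ik}]$, and $\Pi=(\pi_{jk})$.

For a given weight matrix $W$, the estimators analyzed in~\cite{Takada:2019} are
\begin{align}
  \Sigmahat=\frac1nZ^\top Z\oslash\Pi,
  \qquad
  \Sigmatilde=\argmin_{\Sigma\succeq0}\|W\odot(\Sigma-\Sigmahat)\|_{\rm F}^2.
  \label{estimators}
\end{align}
We take $\tau$, $X_{\max}$, $\pi_{jk}$, and $W_{jk}$ to be positive, as is needed for the statement to be defined. Set
\begin{align*}
  W_{\min}=\min_{j,k}W_{jk},
  \qquad
  \kappa=\frac{1}{W_{\min}}\max_{j,k}\frac{W_{jk}}{\pi_{jk}}
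  =\left(W_{\min}\min_{j,k}\frac{\pi_{jk}}{W_{jk}}\right)^{-1}.
\end{align*}
The main theorem of~\cite{Takada:2019} asserts that there are universal constants $C,c>0$ such that
\begin{align}
  \Pr\left(\frac1{p^2}\|\Sigmatilde-S\|_{\rm F}^2\le\varepsilon^2\right)
  \ge1-p^2C\exp\left(-\frac{cn\varepsilon^2}{\kappa^2\zeta}\right),
  \label{target}
\end{align}
with $\zeta=\tau^2X_{\max}^4\max\{\tau^2,\mu_1^2,\dots,\mu_p^2\}$, whenever
\begin{align}
  0<\varepsilon\le\frac{c\tau^2X_{\max}^2}{W_{\min}}\min_{j,k}\frac{W_{jk}}{\pi_{jk}}.
  \label{range}
\end{align}

\subsection{Review of Existing Proofs}

The proof in~\cite{Takada:2019} refines the analysis of CoCoLasso. It is based on the decomposition
\begin{align*}
  M_{ij}M_{ik}-\pi_{jk}
  ={}&\left\{(M_{ij}-\mu_j)(M_{ik}-\mu_k)-{\rm Cov}(M_{ij},M_{ik})\right\}\\
  &+\mu_j(M_{ik}-\mu_k)+\mu_k(M_{ij}-\mu_j).
\end{align*}
(The covariance is omitted in~\cite{Takada:2019}, but is needed to center the first term.) The two linear terms are controlled by a tail bound for sub-Gaussian sums. The quadratic term is controlled by~\cite[Lemma~B.1]{Datta:2017}. That lemma reduces products to squares, uses the fact that the square of a sub-Gaussian variable is sub-exponential, and applies the Bernstein inequality for sub-exponential variables~\cite{Vershynin:2012}. Union bounds over the three terms and over the $p^2$ elements, together with a deterministic estimate for the projection, give~\eqref{target}.

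The textbook lemma on products of sub-Gaussian variables~\cite[Lemma~2.7.7]{Vershynin:2018} saves the reduction to squares. This is the shortest earlier route to~\eqref{target} that we know. It still requires passing between moment generating functions and Orlicz norms, as well as the sub-exponential Bernstein inequality.

The estimator $\Sigmahat$ has also been studied for random designs, in the operator norm~\cite{Lounici:2014,Pavez:2019} and in the max norm~\cite{Park:2020}. Those results concern the population covariance and do not give the dependence on $\tau$ in~\eqref{target}.

\subsection{Proposed Proof}

We keep the product $M_{ij}M_{ik}$ whole. It is a Bernoulli variable, and sub-Gaussianity forces its variance to be at most $e^{-L}$, where $L=1/(16\tau^2)$. On the other hand, for $|y|\le1$, the terms of order two and higher in the series for $e^{Ly}$ sum to at most $e^Ly^2$. The factors $e^{-L}$ and $e^L$ cancel. This controls the moment generating function on $[-L,L]$, which is all that the theorem requires.

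The ingredients have classical sources. For a single Bernoulli variable, the variance estimate is a crude consequence of the formula for the optimal sub-Gaussian parameter~\cite{Kearns:1998,Berend:2013}; we prove it directly for a product of dependent indicators. Bounding the exponential series through the variance is the idea behind Bennett's inequality~\cite{Bennett:1962}. The hyperbolic cosine of a norm was used by Pinelis~\cite{Pinelis:1994} to obtain dimension-free bounds in much greater generality. The deterministic estimate for the projection is the one in~\cite{Datta:2017,Takada:2019}. Each of these steps is written out below.

\subsection{Comparison Using a Simple Example}

Since the summands are bounded, one might try to apply Hoeffding's inequality~\cite{Hoeffding:1963}, or the Bernstein inequality for bounded variables, directly. The following example shows that neither recovers~\eqref{target} at high missing rates.

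Take $p=1$, $W=1$, $X_{i1}=(-1)^i$, and observed rate $\mu<1/2$. Then $\Sigmatilde=\Sigmahat$ and $\mu(\Sigmatilde-S)=\bar M-\mu$, where $\bar M=\frac1n\sum_iM_{i1}$. The smallest sub-Gaussian parameter is~\cite{Kearns:1998,Berend:2013}
\begin{align}
  \tau^2=\frac{1-2\mu}{2\log((1-\mu)/\mu)}.
  \label{KS}
\end{align}
As $\mu\to0$, we have $\tau\to0$ and $\mu/\tau\to0$, so eventually $\zeta=\tau^4$. At the upper end of~\eqref{range}, the bound~\eqref{target} becomes
\begin{align*}
  \Pr\left(|\bar M-\mu|>t\right)\le Ce^{-c^3n},\qquad t=c\tau^2.
\end{align*}
Its rate $c^3$ does not depend on $\mu$. The Hoeffding and Bernstein rates are, respectively,
\begin{align*}
  2t^2
  \qquad\text{and}\qquad
  \frac{t^2}{2\mu(1-\mu)+2t/3}\le\frac{3t}{2},
\end{align*}
and both tend to zero with $\mu$.

\section{Theoretical Properties}
\label{sec:theory}

We prove the variance estimate, then the bound for each element of $\Sigmahat$, and finally the bound for $\Sigmatilde$.

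\subsection{Preliminaries}

The hypothesis is the same as in~\cite{Takada:2019}.

\begin{Definition}
  A random vector $V\in\mathbb{R}^p$ has sub-Gaussian parameter $\tau^2$ if
  $\E[\exp(s\,v^\top(V-\E[V]))]\le\exp(\tau^2s^2/2)$
  for every $s\in\mathbb{R}$ and every unit vector $v$.
\end{Definition}

By rescaling $s$, the same inequality holds whenever $\|v\|_2\le1$.

\begin{Assumption}
  \label{ass}
  The matrix $M\in\{0,1\}^{n\times p}$ has i.i.d.\ rows, each with sub-Gaussian parameter $\tau^2$.\footnote{For independent entries, $\tau^2=1/4$ is admissible by Hoeffding's lemma. The smaller value $\max_j\mu_j(1-\mu_j)$ stated in~\cite[Proposition~1]{Takada:2019} is not admissible in general, as~\eqref{KS} shows. The main theorem does not depend on that proposition.}
\end{Assumption}

Throughout this section, $L=1/(16\tau^2)$.

\begin{Proposition}
  \label{prop-variance}
  If Assumption~\ref{ass} holds, then for all $j,k$, including $j=k$,
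  \begin{align*}
    {\rm Var}(M_{ij}M_{ik})=\pi_{jk}(1-\pi_{jk})\le e^{-L}.
  \end{align*}
\end{Proposition}

\begin{proof}
  The average $U=(M_{ij}+M_{ik})/2$ equals $1$ with probability $\pi_{jk}$ and is at most $1/2$ otherwise. Using sub-Gaussianity with $v=(e_j+e_k)/2$, we get, for $s>0$,
  \begin{align*}
    \pi_{jk}e^{s}\cdot(1-\pi_{jk})e^{-s/2}
    \le\E[e^{sU}]\,\E[e^{-sU}]
    \le e^{\tau^2s^2},
  \end{align*}
  because the factors $e^{\pm s\E[U]}$ cancel. Take $s=1/(4\tau^2)$, for which $\tau^2s^2-s/2=-L$.
\end{proof}

\subsection{Statistical Properties}

We work with the normalized error $D=\Pi\odot(\Sigmahat-S)/X_{\max}^2$ and begin with a single element.

\begin{Theorem}
  \label{thm-hat}
  If Assumption~\ref{ass} holds and $0<\varepsilon\le32\tau^2X_{\max}^2/\pi_{jk}$, then
  \begin{align*}
    \Pr\left(|\Sigmahat_{jk}-S_{jk}|\le\varepsilon\right)
    \ge1-2\exp\left(-\frac{n\varepsilon^2\pi_{jk}^2}{2^{10}\tau^4X_{\max}^4}\right).
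  \end{align*}
\end{Theorem}

\begin{proof}
  We have $nD_{jk}=\sum_{i=1}^nY_i$, where
  \begin{align*}
    Y_i=\frac{X_{ij}X_{ik}}{X_{\max}^2}\,(M_{ij}M_{ik}-\pi_{jk}).
  \end{align*}
  The $Y_i$ are independent and centered, $|Y_i|\le1$, and $\E[Y_i^2]\le e^{-L}$ by Proposition~\ref{prop-variance}. For $|y|\le1$,
  \begin{align*}
    e^{Ly}\le1+Ly+y^2\sum_{r\ge2}\frac{L^r}{r!}\le1+Ly+e^Ly^2.
  \end{align*}
  Let $0<\theta\le1$. Substituting $y=\pm\theta Y_i$ gives $\E[e^{\pm\theta LY_i}]\le1+\theta^2\le e^{\theta^2}$. Multiplying over $i$ and averaging the two signs, we obtain
  \begin{align}
    \E[\cosh(n\theta LD_{jk})]\le e^{n\theta^2}.
    \label{moment}
  \end{align}
  Since $32\tau^2L=2$, Markov's inequality yields
  \begin{align}
    \Pr\left(|D_{jk}|>32\tau^2\theta\right)
    \le\frac{e^{n\theta^2}}{\cosh(2n\theta^2)}
    \le2e^{-n\theta^2}.
    \label{tail}
  \end{align}
  Take $\theta=\varepsilon\pi_{jk}/(32\tau^2X_{\max}^2)$.
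\end{proof}

This implies~\cite[Theorem~2]{Takada:2019}, which has the larger factor $\tau^2\max\{\tau^2,\mu_j^2,\mu_k^2\}$ in place of $\tau^4$. The main theorem follows by averaging~\eqref{moment} over the elements.

\begin{Theorem}
  \label{thm-tilde}
  If Assumption~\ref{ass} holds and $0<\varepsilon\le64\kappa\tau^2X_{\max}^2$, then
  \begin{align*}
    \Pr\left(\frac1{p^2}\|\Sigmatilde-S\|_{\rm F}^2\le\varepsilon^2\right)
    \ge1-2\exp\left(-\frac{n\varepsilon^2}{2^{12}\kappa^2\tau^4X_{\max}^4}\right).
  \end{align*}
  In particular, \eqref{target} holds throughout the range~\eqref{range}, with $C=2$ and $c=2^{-12}$.
\end{Theorem}

\begin{proof}
  Let $d=\|D\|_{\rm F}/p$, so that $d^2$ is the average of the $p^2$ numbers $D_{jk}^2$. For any real $a$, the function $u\mapsto\cosh(a\sqrt u)=\sum_{r\ge0}a^{2r}u^r/(2r)!$ is convex on $[0,\infty)$. By Jensen's inequality,
  \begin{align*}
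    \cosh(n\theta Ld)\le\frac1{p^2}\sum_{j,k}\cosh(n\theta LD_{jk}).
  \end{align*}
  Hence~\eqref{moment}, and therefore~\eqref{tail}, holds with $d$ in place of $D_{jk}$.

  Since $S\succeq0$ is feasible in~\eqref{estimators},
  \begin{align*}
    W_{\min}\|\Sigmatilde-S\|_{\rm F}
    &\le\|W\odot(\Sigmatilde-\Sigmahat)\|_{\rm F}+\|W\odot(\Sigmahat-S)\|_{\rm F}\\
    &\le2\|W\odot(\Sigmahat-S)\|_{\rm F}
    \le2\kappa W_{\min}X_{\max}^2\,p\,d.
  \end{align*}
  Thus $\|\Sigmatilde-S\|_{\rm F}/p\le64\kappa\tau^2X_{\max}^2\theta$ with probability at least $1-2e^{-n\theta^2}$. Taking $\theta=\varepsilon/(64\kappa\tau^2X_{\max}^2)$ proves the first assertion. The second follows because $\zeta\ge\tau^4X_{\max}^4$, $p\ge1$, and the upper limit in~\eqref{range} is at most $c\kappa\tau^2X_{\max}^2$.
\end{proof}

Jensen's inequality serves only to remove the factor $p^2$. For~\eqref{target} itself, one can use $d\le\max_{j,k}|D_{jk}|$ and sum~\eqref{tail} over $j,k$. Note also that the event $\{d\le32\tau^2\theta\}$ does not involve $W$. On this event the error bound holds for all positive weight matrices at once, each with its own $\kappa$, so the weights may be computed from the data.

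Finally, consider the weights $W_{jk}=\pi_{jk}^\alpha$ compared in~\cite{Takada:2019}. Writing $\pi_{\min}$ and $\pi_{\max}$ for the extreme elements of $\Pi$, we have
\begin{align*}
  \kappa=
  \begin{cases}
    \pi_{\min}^{-1} & \text{if }0\le\alpha\le1,\\
    \pi_{\min}^{-1}(\pi_{\max}/\pi_{\min})^{\alpha-1} & \text{if }\alpha\ge1.
  \end{cases}
\end{align*}
The choice $\alpha=1$ recommended there thus also optimizes Theorem~\ref{thm-tilde}. However, every $\alpha\in[0,1]$ now gives the same bound on the same range. The theoretical preference for $\alpha=1$ over smaller values came from the restriction~\eqref{range}, which Theorem~\ref{thm-tilde} relaxes. This is a statement about upper bounds only, and does not affect the experimental evidence for $\alpha=1$.

\section{Conclusion}

We gave a short, self-contained proof of the HMLasso error bound. One variance estimate for the joint observation indicator replaces the three-term decomposition and the theory of sub-exponential variables. The resulting bound contains the original one, has explicit constants, and carries no dimension factor in its failure probability.

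\end{document}
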